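\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cube}{\{-1,1\}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}

\title[Generators for polynomial threshold functions]{Conditional Gaussianity and Polylogarithmic Generators for Polynomial Threshold Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct explicit pseudorandom generators for polynomial threshold functions of any fixed degree $d$ in $n$ variables, with seed length polylogarithmic in both $n$ and the inverse error $1/\eps$. The seed has $O(\log^{d+1}(1/\eps)\log(n/\eps))$ bits for Gaussian inputs and $O(\log^d n\,\log^2(n/\eps))$ bits on the discrete cube. Polylogarithmic seeds were previously known for $d\le 2$ in the first setting and for $d=1$ in the second. The starting point is a dimension-free normal approximation: if a conditionally Gaussian vector has enough conditional variance and matches $t$ Gaussian moments, then each of its polynomials of degree $d$ has the correct distribution function up to an error $C\exp(-ct^{1/d})$.
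\end{abstract}
\maketitle

\section{Introduction}

{\bf Polynomial threshold functions} are the classifiers obtained by taking the sign of a real polynomial. They are basic objects in learning theory and circuit complexity, and they include all binary classifiers computed by neural networks with polynomial activations. This article asks how many random bits are needed to produce an input that no such function can tell from a truly random one.

\begin{definition}[Polynomial Threshold Function]
A {\bf polynomial threshold function (PTF) of degree $d$} is a function $f(x)=\mathbf 1\{p(x)\le0\}$, where $p$ is a real polynomial of degree at most $d$ in $n$ variables.
\end{definition}

\begin{definition}[Pseudorandom Generator]
Let $\mu$ be the standard Gaussian measure on $\R^n$ or the uniform measure on $\cube^n$. A {\bf generator with seed length $b$} is a random point $X$ of the same space that is a function of $b$ independent fair bits. It {\bf $\eps$-fools} $f$ if
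\[
\Big|\E f(X)-\int f\,d\mu\Big|\le\eps.
\]
It is {\bf explicit} if it can be computed in time polynomial in $n$, $b$ and the number of digits requested.
\end{definition}

A counting argument shows that $O(d\log n+\log(1/\eps))$ bits suffice to fool all PTFs of degree $d$ if explicitness is not required \cite{MZ}. Explicit constructions come close to this for $d=1$ \cite{GKM,KoM}. In higher degree, the known dependence on $\eps$ is much worse.

\begin{thm}[Known Generators -- \cite{MZ,K14,K15}]
Fix $d\geq 1$ and $a>0$. There are explicit generators that $\eps$-fool all PTFs of degree $d$, with seed length $\eps^{-O(d)}\log n$ on the cube and $O_{a,d}(\eps^{-a}\log n)$ in Gaussian space. For $d=2$, seed length $O(\log^6(1/\eps)\log n\log\log(n/\eps))$ suffices in Gaussian space.
\end{thm}

This leaves the following problem, for $d\ge3$ in Gaussian space and for $d\ge2$ on the cube.
\begin{align}
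\label{eq:q}\textbf{Question: }&\text{Can PTFs of a fixed degree be $\eps$-fooled by an explicit}\\
\notag&\text{generator with seed length polynomial in $\log(n/\eps)$?}
\end{align}
There are two reasons to insist on small errors.
\begin{itemize}
\item Enumerating the seeds gives a deterministic estimate of $\mu\{p\le0\}$. At accuracy $1/n$, a positive answer to \eqref{eq:q} does this in quasi-polynomial time, with one set of points for all $p$.
\item A union bound over polynomially many tests requires polynomially small error for each of them.
\end{itemize}

\subsection{Informal Overview of Results}

We answer \eqref{eq:q} positively in both settings. Our approach shares its use of Gaussian smoothing with an argument that Favaro, Hanin, Marinucci, Nourdin and Peccati used to find the optimal rate in the central limit theorem for wide neural networks. They show \cite[Proposition 5.4]{FHMNP} that if $F$ is conditionally $N(0,A)$, with $\E A=1$, then
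\begin{equation}\label{eq:fhmnp}
d_{TV}\big(F,N(0,1)\big)\le 8\,\mathbf{Var}(A).
\end{equation}
The Gaussian noise that survives conditioning smooths every bounded test function. One can therefore expand past the first order with no mollification, and the error that remains is a mean square, determined by a few moments. This suits \eqref{eq:q}, since mollifying a threshold costs powers of $1/\eps$, whereas matching moments is cheap. We use Gaussian smoothing at all orders and for polynomial statistics in any dimension.

\begin{enumerate}
\item {\bf Conditionally Gaussian vectors.} If such a vector has enough conditional variance and matches $t$ Gaussian moments, then its polynomials of degree $d$ have the correct laws up to $C\exp(-ct^{1/d})$. See Theorem \ref{thm:cg}.
\item {\bf Generators in Gaussian space.} Seed length $O_d(\log^{d+1}(1/\eps)\log(n/\eps))$ suffices. See Theorem \ref{thm:gauss}.
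\item {\bf Generators on the cube.} Seed length $O_d(\log^dn\,\log^2(n/\eps))$ suffices. Arbitrary functions of several PTFs, and polynomials modulo any integer, are covered as well. See Theorems \ref{thm:noise} and \ref{thm:cube}.
\end{enumerate}

The obstacle in high dimension is the remainder of the expansion. It is not a polynomial, so matching moments does not control it directly, and its pointwise bounds grow with $n$. Two observations remove this obstacle.
\begin{itemize}
\item For a test function $e^{ip}$, the \emph{square} of the remainder is an expectation over two conditionally independent copies of the vector, like two neurons of one layer in \cite{FHMNP}.
\item The difference of the two copies is independent of the conditioning. Once it is fixed, their sum has the same conditional structure as before, and the leading terms of $p$ cancel. The mean square of the remainder is thus an instance of the original problem in degree $d-1$.
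\end{itemize}
The other ingredients have precedents, which are credited in \S\ref{sec:rel}.

\subsection{Outline for Remainder of Article}
Definitions are collected in \S\ref{sec:def}. The theorems are stated in \S\ref{sec:res} and compared with the literature in \S\ref{sec:rel}. The expansion and the two-copy identities are developed in \S\ref{sec:prep}, and \S\ref{sec:pf} deduces the theorems from them.

\section{Assumptions and Definitions}\label{sec:def}

Throughout, $G,Z,Z'$ are standard Gaussian vectors in $\R^n$, independent of one another and of everything else.

\begin{definition}[Designs]
A random vector in $\R^n$ with finite moments of all orders is a {\bf $t$-design} if its moments of total degree at most $t$ equal those of $G$. A random vector in $\cube^n$ is {\bf $t$-wise uniform} if any set of at most $t$ of its coordinates is uniformly distributed.
\end{definition}

\begin{definition}[Phases]
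A {\bf phase of degree $d$} on $\cube^n$ is a function $f=e^{ip}$, where $p$ is a real multilinear polynomial of degree at most $d$. Its coefficients may be arbitrarily large.
\end{definition}

We identify a function $f$ on the cube with its multilinear extension $f(x)=\sum_T\hat f(T)x^T$, where $x^T=\prod_{j\in T}x_j$. For $x\in[-1,1]^n$, the value $f(x)$ is the average of $f$ over independent signs with means $x_j$. In particular, $f(0)$ is the uniform average, and $f(sy)$ is the average over a noisy copy of $y\in\cube^n$. For a phase, $f(x)$ always means this extension and not $e^{ip(x)}$.

We call $X$ {\bf conditionally Gaussian} if, given some $\sigma$-field, its law is $N(m,\Sigma)$. Both $m$ and $\Sigma$ may be random. A lower bound on $\Sigma$ lets us split off independent noise.

\begin{lemma}\label{lem:split}
Let $0<\theta<\pi/2$. A conditionally Gaussian $t$-design with $\Sigma\succeq\cos^2\theta\,I$ has the law of $Y\sin\theta+Z\cos\theta$ for some $t$-design $Y$. Conversely, every vector of this form is a conditionally Gaussian $t$-design with $\Sigma=\cos^2\theta\,I$.
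\end{lemma}

\begin{proof}
Put $Y\sin\theta=m+(\Sigma-\cos^2\theta\,I)^{1/2}Z'$. For a Hermite polynomial $H$ of total degree $j$, Mehler's formula gives $\E H(Y\sin\theta+Z\cos\theta)=\sin^j\theta\;\E H(Y)$. Being a $t$-design means that these expectations vanish for $1\le j\le t$, so both claims follow.
\end{proof}

\section{Main Results}\label{sec:res}

\subsection{Notation and Setting for Main Results}
We assume $n\ge2$, $d\ge1$ and $0<\eps\le1/2$, and we write $\log$ for the logarithm in base $2$. The constants $c,C>0$ may change from line to line. They depend only on $d$ in Gaussian statements and are absolute in statements about the cube. The {\bf Kolmogorov distance} is
\[
d_K(F,F')=\sup_{u\in\R}|\PP(F\le u)-\PP(F'\le u)|.
\]

\subsection{Bounds for conditionally Gaussian vectors}

\begin{thm}\label{thm:cg}
Let $X$ be a conditionally Gaussian $t$-design in $\R^n$ whose conditional covariance satisfies $\Sigma\succeq(1-2^{-d-7})I$ almost surely. Then every real polynomial $p$ of degree at most $d$ satisfies
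\[
d_K\big(p(X),p(G)\big)\le C\exp(-c\,t^{1/d}).
\]
\end{thm}

The proof is in \S\ref{pf:cg}. We add two comments.
\begin{itemize}
\item[(a)] The variable $F$ in \eqref{eq:fhmnp} matches three Gaussian moments, and $3\mathbf{Var}(A)=\E F^4-3$ is its first discrepancy. Theorem \ref{thm:cg} shows that further matched moments keep improving the approximation, for nonlinear statistics too, at a rate that does not involve $n$.
\item[(b)] Conditional Gaussianity cannot be dropped. The Gauss--Hermite quadrature law with $t$ nodes is a $t$-design on $\R$ with an atom of mass at least $1/t$. Its Kolmogorov distance to $N(0,1)$ is therefore at least $1/(2t)$.
\end{itemize}

\subsection{Generators in Gaussian space}

\begin{thm}\label{thm:gauss}
There is an explicit generator that $\eps$-fools all PTFs of degree $d$ under the standard Gaussian measure on $\R^n$ and has seed length at most
\[
C\log^{d+1}(1/\eps)\,\log(n/\eps).
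\]
\end{thm}

The proof is in \S\ref{pf:gauss}.
\begin{itemize}
\item[(a)] For $d=2$ the seed length is $O(\log^3(1/\eps)\log(n/\eps))$, which also improves on \cite{K15}.
\item[(b)] Consider a network of fixed depth and width $w$, with polynomial activation, that satisfies the hypotheses of \cite[Theorem 3.3]{FHMNP}. Its output at a given input is a polynomial of bounded degree in $O(w^2)$ Gaussian parameters. Taking $\eps=1/w$ shows that the rate $O(1/w)$ proved there survives, in Kolmogorov distance, when the whole network is initialized from $(\log w)^{O(1)}$ random bits.
\end{itemize}

\subsection{Generators on the cube}

On the cube, independent random sign flips play the part of the Gaussian noise. Put $L=\lceil\log n\rceil$ and
\[
a_d=\frac{2(6L)^{d-1}}{(d-1)!}.
\]

\begin{thm}\label{thm:noise}
Let $d\le L$, let $k\ge1$ be an integer, and let $Y\in\cube^n$ be $t$-wise uniform with $t\ge a_dk$. Then every phase $f$ of degree $d$ satisfies
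\[
|\E f(sY)-f(0)|\le2^{1-dk},\qquad 0\le s\le2^{-d-1}.
\]
\end{thm}

For $A\ge1$, let $\mathcal F(d,A)$ be the class of functions $f$ on $\cube^n$ such that $|f|\le1$ and $f=\sum_jc_jf_j$, a finite sum in which the $f_j$ are phases of degree $d$ and $\sum_j|c_j|\le A$.

\begin{thm}\label{thm:cube}
Let $d\le\log n$. There is an explicit generator on $\cube^n$ that $\eps$-fools $\mathcal F(d,A)$ and has seed length at most
\begin{equation}\label{eq:seed}
\frac{(C\log n)^d}{d!}\,\log(n/\eps)\,\log(An/\eps).
\end{equation}
In particular:
\begin{enumerate}
\item[\bf(1)] PTFs of degree $d$ are $\eps$-fooled with seed length $\frac{(C\log n)^d}{d!}\log^2(n/\eps)$;
\item[\bf(2)] arbitrary Boolean functions of $r$ PTFs of degree $d$ are $\eps$-fooled with $r$ times this seed length;
\item[\bf(3)] for any integer $q\ge2$, Boolean functions of $p\bmod q$, where $p$ has integer coefficients and degree at most $d$, are $\eps$-fooled with seed length \eqref{eq:seed} for $A=q$.
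\end{enumerate}
\end{thm}

These theorems are proved in \S\ref{pf:noise} and \S\ref{pf:cube}.
\begin{itemize}
\item[(a)] The seed length in (1) is $n^{o(1)}$ whenever $d=o(\log n)$ and $\log(1/\eps)=n^{o(1)}$.
\item[(b)] Linear growth in $r\le n$ is necessary in (2), as one sees from functions of $r$ coordinates.
\item[(c)] We do not reach the non-explicit bound $O(d\log n+\log(1/\eps))$. For constant $\eps$, the generator of \cite{MZ} remains shorter than the one in (1).
\end{itemize}

\section{Related Work}\label{sec:rel}

In Gaussian space, the closest results are those of Kane \cite{K14,K15} quoted in the introduction. The generator in Theorem \ref{thm:gauss}, a sum of independent designs with geometrically decreasing weights, is his. So is the reduction to a single design perturbed by Gaussian noise. Our contribution is the estimate for that single step. Kane treats it in \cite{K14} through a structure theorem for polynomials, and in \cite{K15} by an argument particular to quadratic forms. Kothari and Meka \cite{KoM} combine smoothing with moment matching for $d=1$. The works \cite{OST,KeM} optimize a different parameter. They lead to seed length $(d/\eps)^{O(1)}\log n$, which is better than ours for large degree and moderate error.

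On the cube, Meka and Zuckerman \cite{MZ} treat every degree, and Diakonikolas, Kane and Nelson \cite{DKN} show that bounded independence suffices for $d=2$. Both bounds are polynomial in $1/\eps$. For $d=2$, Kane and Rao \cite{KR} obtain $\exp(\widetilde O(\sqrt{\log(1/\eps)}))\log n$. The generator of Servedio and Tan \cite{ST} for circuits with a threshold gate at the top gives $2^{O(\sqrt{d\log n})}+(\log(1/\eps))^{O(1)}$. For $\eps=1/n$ and fixed $d\ge2$, the best earlier bound known to us is therefore $2^{O(\sqrt{\log n})}$, against $O(\log^{d+2}n)$ here. In part (3) of Theorem \ref{thm:cube}, the interest lies in the arbitrary modulus; for fixed primes see \cite{V,LMS}.

Several tools come from this literature. Bounded independence plus noise was studied by Haramaty, Lee and Viola \cite{HLV}, whose product tests include the phases of degree one. The random walk in \S\ref{pf:cube} is due to Chattopadhyay, Hatami, Hosseini and Lovett \cite{CHHL}. The passage from phases to thresholds follows Gopalan, Kane and Meka \cite{GKM}. Taylor expansion in the noise parameter was used in \cite{CGLLS}, where the remainder is bounded in supremum norm. That norm can grow with $n$ even for linear phases, which is why we use a mean square. Finally, squaring to lower the degree of a phase is Weyl differencing. It is used for polynomials over finite fields in \cite{BV,Lov,V} and in the Fourier estimates of \cite{CHHL}. The new step is to apply it to the Taylor remainder, through the conditional structure of the noise.

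\section{Preparatory results}\label{sec:prep}

\subsection{Standard inequalities}
We write $\|P\|_r$ for the $L^r$ norm of $P$ when all its variables are independent standard Gaussians. Three classical facts will be used. By hypercontractivity \cite[Chapter 5]{J}, a real or complex polynomial of degree at most $m$ satisfies
\begin{equation}\label{eq:hyp}
\|P\|_r\le r^{m/2}\|P\|_2,\qquad r\ge2.
\end{equation}
By the Carbery--Wright inequality \cite{CW}, a real polynomial $p$ of degree at most $d$ with $\mathbf{Var}\,p(G)=1$ satisfies
\begin{equation}\label{eq:cw}
\sup_u\PP(|p(G)-u|\le\eta)\le C\eta^{1/d},\qquad\eta>0.
\end{equation}
By Esseen's smoothing inequality \cite[Chapter V, Theorem 1]{P}, any real random variables $F,F'$ satisfy, for $T>0$,
\begin{equation}\label{eq:esseen}
d_K(F,F')\le C\int_{-T}^T\frac{|\E e^{i\lambda F}-\E e^{i\lambda F'}|}{|\lambda|}\,d\lambda+C\sup_u\PP(|F'-u|\le1/T).
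\end{equation}

\subsection{Expansion to any order}
For a complex polynomial $P$ on $\R^{2n}$, a real polynomial $p$ on $\R^n$ and an angle $\theta$, define
\[
\Phi_{P,p,\theta}(y)=\E\big[P(y,Z)\,e^{ip(y\sin\theta+Z\cos\theta)}\big].
\]
We only need $P=1$ in the end, but the multiplier is required for the induction. The next lemma expresses smoothing like that behind \eqref{eq:fhmnp} at every order. Its bound (ii) does not depend on how fast $e^{ip}$ oscillates.

\begin{lemma}\label{lem:expand}
Let $k\ge\ell\ge2$ be integers, $\Lambda\ge2$ and $0\le\theta\le1/8$. Suppose that $\deg P\le\ell$, $\|P\|_2=1$, $\deg p\le d$ and $\|p\|_2\le\Lambda$. There are functions $\phi_\alpha(y)$, smooth in $\alpha$, such that $\phi_\theta=\Phi_{P,p,\theta}$ and, for $0\le\alpha\le\theta$:
\begin{enumerate}
\item[(i)] for every $j\geq0$ one has $\partial_\alpha^j\phi_\alpha=\Phi_{P_{j,\alpha},p,\alpha}$, where $\deg P_{j,\alpha}\le\ell+jd$, and moreover $\|P_{k,\alpha}\|_4\le(k\Lambda)^{Ck}$;
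\item[(ii)] $\|\partial_\alpha^k\phi_\alpha\|_2\le k!\,4^k\,2^{\ell+3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the orthogonal maps
\[
R_\alpha(y,z)=(y\sin\alpha+z\cos\alpha,\ y\cos\alpha-z\sin\alpha).
\]
Put $Q=P\circ R_\theta^{-1}$ and $F(x,w)=Q(x,w)e^{ip(x)}$, so that $\|F\|_2=1$. Define
\[
\phi_\alpha(y)=T_\alpha F(y):=\E F(R_\alpha(y,Z)).
\]
Then $\phi_\theta=\Phi_{P,p,\theta}$, and each $T_\alpha$ is a contraction between Gaussian $L^2$ spaces.

(i) We have $\partial_\alpha(F\circ R_\alpha)=(DF)\circ R_\alpha$, where $D=w\cdot\nabla_x-x\cdot\nabla_w$. Also $D^jF=Q_je^{ip}$, where $Q_0=Q$ and $Q_{j+1}=DQ_j+iQ_jDp$. All these functions grow polynomially, so we may differentiate under the expectation, both pointwise and in $L^2$. Take $P_{j,\alpha}=Q_j\circ R_\alpha$. The degree bound holds because $D$ does not raise degrees.

If $S$ is a polynomial of degree $m$, then $\alpha\mapsto S(R_\alpha(y,z))$ is a trigonometric polynomial of degree at most $m$. Parseval's identity in $\alpha$, integrated over $(y,z)$, gives $\|DS\|_2\le m\|S\|_2$. By the recursion, $Q_k$ is a sum of at most $(k+1)!$ terms
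\[
i^r\,D^aQ\;D^{b_1}p\cdots D^{b_r}p,\qquad a+b_1+\dots+b_r=k,\quad r\le k.
\]
Apply H\"older's inequality, with exponent $8$ for $D^aQ$ and $8k$ for the other factors, and then \eqref{eq:hyp}. This yields
\[
\|Q_k\|_4\le(k+1)!\;8^{\ell/2}(\ell+d)^k\big((8k)^{d/2}\Lambda\big)^k\le(k\Lambda)^{Ck}.
\]

(ii) Write $F=\sum F_{ab}$, where $F_{ab}$ has Hermite degree $a$ in $x$ and $b$ in $w$. Only $b\le\ell$ occurs, because $F$ is a polynomial of degree at most $\ell$ in $w$. On Hermite generating functions, $T_\alpha$ acts by
\[
e^{u\cdot x+v\cdot w-|u|^2/2-|v|^2/2}\longmapsto e^{\xi\cdot y-|\xi|^2/2},\qquad \xi=u\sin\alpha+v\cos\alpha.
\]
Comparing homogeneous parts in $u$ and $v$ shows that $T_\alpha F_{ab}=\sin^a\alpha\,\cos^b\alpha\,H_{ab}$, with $H_{ab}$ independent of $\alpha$. The contraction property at $\alpha=\pi/4$ gives $\|H_{ab}\|_2\le2^{(a+b)/2}$.

For complex $|\alpha|\le1/2$ we have $\sqrt2|\sin\alpha|\le3/4$ and $\sqrt2|\cos\alpha|\le2$. Hence $\phi_\alpha$ extends to an $L^2$-valued holomorphic function on this disc, with norm at most
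\[
\sum_{a\ge0}(3/4)^a\sum_{b\le\ell}2^b\le2^{\ell+3}.
\]
Cauchy's estimate on a circle of radius $1/4$ about $\alpha\in[0,1/8]$ proves (ii).
\end{proof}

\subsection{Two conditionally independent copies}
The next two lemmas lower the degree by one, at the price of a constant factor in the ratio of signal to noise.

\begin{lemma}[Gaussian copies]\label{lem:two}
Let $\deg p\le d$, and let $\alpha,\beta\in[0,\pi/2)$ satisfy $\tan\beta=\sqrt2\tan\alpha$. There are random polynomials $P_V$ and $p_V$, not depending on $y$, such that $\deg P_V\le2\deg P$, $\deg p_V\le d-1$ and
\[
|\Phi_{P,p,\alpha}(y)|^2=\E_V\,\Phi_{P_V,p_V,\beta}(y),\qquad y\in\R^n.
\]
Moreover, $\E\|P_V\|_2^2\le\|P\|_4^4$, and $\E\|p_V\|_2^r\le(2r^{d/2}\|p\|_2)^r$ for $r\ge2$.
\end{lemma}

\begin{proof}
Write the square as an expectation over $Z$ and $Z'$. The vectors $U=(Z+Z')/\sqrt2$ and $V=(Z-Z')/\sqrt2$ are independent standard Gaussians. With $h=\cos\alpha/\sqrt2$ and $\kappa=\sqrt{1-h^2}$, the two arguments of $p$ are
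\[
y\sin\alpha+hU\pm hV=\kappa(y\sin\beta+U\cos\beta)\pm hV.
\]
The identity therefore holds with
\[
P_v(y,u)=P\Big(y,\frac{u+v}{\sqrt2}\Big)\overline{P\Big(y,\frac{u-v}{\sqrt2}\Big)},\qquad
p_v(x)=p(\kappa x+hv)-p(\kappa x-hv).
\]
The terms of degree $d$ in $x$ cancel in $p_v$. The bound on $P_V$ is the Cauchy--Schwarz inequality. Since $\kappa G\pm hV$ are standard Gaussian, Jensen's inequality gives
\[
\E\|p_V\|_2^r\le\E|p_V(G)|^r\le(2\|p\|_r)^r,
\]
and \eqref{eq:hyp} completes the proof.
\end{proof}

\begin{lemma}[Discrete copies]\label{lem:twocube}
Let $f=e^{ip}$ and $g=e^{iq}$ be phases of degree $d$ such that $p$ and $q$ have the same terms of degree $d$. Let $0\le s<1$ and $s'=2s/(1+s^2)$. There is a random phase $h_V$ of degree $d-1$, with law not depending on $y$, such that
\[
f(sy)\overline{g(sy)}=\E_V\,h_V(s'y),\qquad y\in\cube^n.
\]
\end{lemma}

\begin{proof}
The left side is $\E[f(X)\overline{g(X')}]$, where all coordinates of $X$ and $X'$ are independent signs with $\E X_j=\E X'_j=sy_j$. Put $U=(X+X')/2$ and $V=(X-X')/2$. For $a=\pm1$,
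\[
\PP(V_j=a)=\frac{1-s^2}{4},\qquad
\PP(V_j=0,\,U_j=a)=\frac{1+s^2}{2}\cdot\frac{1+s'y_ja}{2}.
\]
Thus the law of $V$ does not depend on $y$. Given $V$, we have $U_j=0$ wherever $V_j\ne0$, and the remaining $U_j$ are independent signs with means $s'y_j$.

Let $u^V$ be $u$ with the coordinates in the support of $V$ set to zero. The identity holds with
\[
h_V(u)=\exp\big(i\,[\,p(u^V+V)-q(u^V-V)\,]\big),\qquad u\in\cube^n.
\]
A monomial of degree $d$ in $u$ can only come from a monomial of degree $d$ of $p$ or $q$ that avoids the support of $V$. These contributions cancel by hypothesis.
\end{proof}

\subsection{Comparison of characteristic functions}
For a $t$-design $Y$, put
\[
\Delta(\Phi)=|\E\Phi(Y)-\E\Phi(G)|.
\]
If $\theta=0$ or $p$ is constant, then $\Phi_{P,p,\theta}$ is a polynomial of degree at most $\deg P$. In either case $\Delta(\Phi_{P,p,\theta})=0$ once $t\ge\deg P$. In general, if $t\ge2\deg P$, then $\E|P(Y,Z)|^2=\|P\|_2^2$, and so
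\begin{equation}\label{eq:trivial}
\Delta(\Phi_{P,p,\theta})\le2\|P\|_2.
\end{equation}

\begin{prop}\label{prop:main}
For each $d\ge1$ there is a constant $K_d\ge d$ with the following property. Let $\ell\ge2$ be an integer, let $\Lambda\ge2$, and let $\theta\in[0,\pi/2)$. Suppose that
\[
\deg P\le\ell,\qquad \deg p\le d,\qquad \|p\|_2\le\Lambda,\qquad \tan\theta\le2^{-3-d/2}.
\]
If $t\ge K_d\,\ell\log^{d-1}(\ell\Lambda)$, then $\Delta(\Phi_{P,p,\theta})\le2^{-\ell}\|P\|_2$.
\end{prop}

\begin{proof}
We use induction on $d$. Assume $\|P\|_2=1$, and put $k=2\ell+5$ and $m=\ell+kd$. Taking $K_d$ large ensures $t\ge4m$. Since $\theta\le1/8$, Lemma \ref{lem:expand} applies. With $\psi_\alpha=\partial_\alpha^k\phi_\alpha$, Taylor's formula reads
\[
\Phi_{P,p,\theta}=\sum_{j<k}\frac{\theta^j}{j!}\Phi_{P_{j,0},p,0}+\int_0^\theta\frac{(\theta-\alpha)^{k-1}}{(k-1)!}\,\psi_\alpha\,d\alpha.
\]
The sum is a polynomial of degree at most $m$ and contributes nothing to $\Delta$. For the remainder we use $\E|\psi_\alpha(Y)|^2\le\|\psi_\alpha\|_2^2+\Delta(|\psi_\alpha|^2)$ and Lemma \ref{lem:expand}(ii):
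\begin{align*}
\Delta(\Phi_{P,p,\theta})&\le\frac{\theta^k}{k!}\sup_{0\le\alpha\le\theta}\Big(2\|\psi_\alpha\|_2+\Delta(|\psi_\alpha|^2)^{1/2}\Big)\\
&\le2^{-\ell-1}+8^{-k}\sup_{0\le\alpha\le\theta}\Delta(|\psi_\alpha|^2)^{1/2}.
\end{align*}
It remains to show that $\Delta(|\psi_\alpha|^2)\le1$.

Apply Lemma \ref{lem:two} to $\psi_\alpha=\Phi_{P_{k,\alpha},p,\alpha}$. It gives
\[
\Delta(|\psi_\alpha|^2)\le\E_V\,\Delta(\Phi_{P_V,p_V,\beta}),
\]
where $\deg P_V\le2m$, $\deg p_V\le d-1$ and $\tan\beta\le2^{-3-(d-1)/2}$. If $d=1$, then $p_V$ is constant and the right side vanishes. This starts the induction.

Let $d\ge2$. By Lemma \ref{lem:expand}(i), there is an integer $\ell'\le C\ell\log(\ell\Lambda)$ with $\ell'\ge2m$ and $2^{\ell'}\ge3\|P_{k,\alpha}\|_4^2$. Put $\Lambda'=4(2\ell')^{d/2}\Lambda$. Markov's inequality with exponent $r=2\ell'$ gives
\[
\PP(\|p_V\|_2>\Lambda')\le2^{-2\ell'}.
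\]
Since $\log(\ell'\Lambda')\le C\log(\ell\Lambda)$, a large enough $K_d$ ensures $t\ge K_{d-1}\ell'\log^{d-2}(\ell'\Lambda')$. We use the induction hypothesis when $\|p_V\|_2\le\Lambda'$, and \eqref{eq:trivial} otherwise. By the Cauchy--Schwarz inequality,
\[
\Delta(|\psi_\alpha|^2)\le\big(2^{-\ell'}+2\cdot2^{-\ell'}\big)\big(\E\|P_V\|_2^2\big)^{1/2}\le3\cdot2^{-\ell'}\|P_{k,\alpha}\|_4^2\le1.\qedhere
\]
\end{proof}

\section{Proof of the main results}\label{sec:pf}

\subsection{Proof of Theorem \ref{thm:cg}}\label{pf:cg}
Constant polynomials are trivial, so assume $\E p(G)=0$ and $\|p\|_2=1$. By Lemma \ref{lem:split} we may take $X=Y\sin\theta+Z\cos\theta$ with $\sin^2\theta=2^{-d-7}$. Then $\tan\theta\le2^{-3-d/2}$.

Put $\ell=\lfloor(t/(2^dK_d))^{1/d}\rfloor$. After enlarging $C$ we may assume $\ell\ge2$, and then $t\ge2d$, so that $\E p(X)^2=1$. Apply Proposition \ref{prop:main} to $\lambda p$, with $P=1$ and $\Lambda=2^\ell$. Together with the inequality $|e^{iu}-1|\le|u|$, it gives
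\[
|\E e^{i\lambda p(X)}-\E e^{i\lambda p(G)}|\le\min\{2^{-\ell},2|\lambda|\},\qquad|\lambda|\le2^\ell.
\]
Now \eqref{eq:esseen} with $T=2^\ell$ and \eqref{eq:cw} bound the Kolmogorov distance by $C(\ell2^{-\ell}+2^{-\ell/d})$, which is at most $C\exp(-ct^{1/d})$.\qed

\subsection{Proof of Theorem \ref{thm:gauss}}\label{pf:gauss}
We follow the construction of \cite{K14}. Let $\rho^2=2^{-d-7}$ and $\tau=\sqrt{1-\rho^2}$. For independent $t$-designs $Y_0,\dots,Y_{M-1}$, put $\eta=\tau^M$ and
\[
X=\frac{\rho}{\sqrt{1-\eta^2}}\sum_{j<M}\tau^jY_j.
\]
The squares of the weights sum to one, so $X$ is a $t$-design. Normalize $p$ as in \S\ref{pf:cg}.

\emph{Replacing the noise.} Set $X_j=\rho\sum_{h<j}\tau^hY_h+\tau^jG$. Given $Y_0,\dots,Y_{j-1}$, the variables $p(X_j)$ and $p(X_{j+1})$ are the values of a single polynomial of degree at most $d$ at $G$ and at $\rho Y_j+\tau G$. Lemma \ref{lem:split} and Theorem \ref{thm:cg} apply to each step. Since $X_0=G$, we get
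\[
d_K\big(p(X_M),p(G)\big)\le CM\exp(-ct^{1/d}).
\]

\emph{Removing the last Gaussian.} We have $X_M=\sqrt{1-\eta^2}\,X+\eta G$. If $t\ge2d$, the following second moment can be computed as if $X$ were Gaussian. Writing $p_j$ for the Hermite components of $p$,
\[
\E\big(p(X_M)-p(X)\big)^2=2\sum_{j\le d}\big(1-(1-\eta^2)^{j/2}\big)\|p_j\|_2^2\le2d\eta^2.
\]
The difference thus exceeds $\sqrt\eta$ in absolute value with probability at most $2d\eta$. By \eqref{eq:cw},
\[
d_K\big(p(X),p(G)\big)\le CM\exp(-ct^{1/d})+2d\eta+C\eta^{1/(2d)}.
\]
This is at most $\eps/2$ for suitable $M\le C\log(1/\eps)$ and $t\le C\log^d(1/\eps)$.

\emph{Sampling the designs.} Let $b=\lceil\log(8ntM/\eps)\rceil$. Evaluate a uniformly random polynomial of degree less than $t$ over $\mathbb F_{2^b}$ at $n$ distinct points. This uses $tb$ bits and gives $t$-wise independent uniform labels $\xi_1,\dots,\xi_n\in\{0,\dots,2^b-1\}$. Let $\chi$ be the quantile function of the Gauss--Hermite law with $t$ nodes, and let the $\omega_j$ be independent and uniform on $[0,1]$. Then the vector with coordinates $\chi(2^{-b}(\xi_j+\omega_j))$ is a $t$-design.

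The generator drops the $\omega_j$ and computes the jump points of $\chi$ to accuracy $2^{-b}$. This changes a given coordinate with probability at most $4t2^{-b}$. Over all $M$ designs, it changes $X$ with probability at most $\eps/2$. The nodes and weights of the quadrature can be approximated in polynomial time, so the generator is explicit. Its seed length is $Mtb\le C\log^{d+1}(1/\eps)\log(n/\eps)$.\qed

\subsection{Proof of Theorem \ref{thm:noise}}\label{pf:noise}
Let $e_d(t)$ be the supremum of $|\E f(\rho Y)-f(0)|$ over all cubes of dimension at most $n$, all phases $f$ of degree $d$, all $t$-wise uniform $Y$, and all $0\le\rho\le2^{-d-1}$. Clearly $e_0(t)=0$ for $t\geq0$. We claim that, for $t\ge2k$,
\begin{equation}\label{eq:rec}
e_d(t)\le2^{-(d+1)k}\Big(2^k+n^k\sqrt{e_{d-1}(t-2k)}\Big).
\end{equation}

\emph{The expansion.} For $0\le s\le\rho$, define
\begin{equation}\label{eq:psi}
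\psi_s(y)=\frac1{k!}\frac{d^k}{ds^k}f(sy)=\sum_{|S|=k}y^S(\partial_Sf)(sy)=\sum_{|T|\ge k}\binom{|T|}{k}s^{|T|-k}\hat f(T)y^T.
\end{equation}
In the Taylor expansion of $s\mapsto f(sY)$ at $0$, the terms of orders $1,\dots,k-1$ have mean zero. The integral form of the remainder gives
\begin{equation}\label{eq:taylor}
|\E f(\rho Y)-f(0)|\le\rho^k\sup_{0\le s\le\rho}\big(\E|\psi_s(Y)|^2\big)^{1/2}.
\end{equation}
Let $W$ be uniform on the cube. We have $\binom jk s^{j-k}(1-s)^k\le1$ and $\sum_T|\hat f(T)|^2=1$. The last expression in \eqref{eq:psi} therefore gives
\begin{equation}\label{eq:unif}
\E|\psi_s(W)|^2\le(1-s)^{-2k}\le4^k.
\end{equation}

\emph{The square of the remainder.} By \eqref{eq:psi}, $|\psi_s|^2$ is a sum of at most $n^{2k}$ functions
\[
\Psi(y)=y^Sy^{S'}(\partial_Sf)(sy)\,\overline{(\partial_{S'}f)(sy)},\qquad |S|=|S'|=k.
\]
Fix one of them and put $J=S\cup S'$. For $a\in\cube^J$, let $f_a$ be the restriction of $f$ obtained by fixing the coordinates in $J$ to $a$. By multilinearity,
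\[
(\partial_Sf)(sy)=\sum_aw_a\,f_a(sy_{J^c}),\qquad
w_a=\prod_{j\in S}\frac{a_j}{2}\prod_{j\in J\setminus S}\frac{1+sy_ja_j}{2}.
\]
The weights depend only on $y_J$, and $\sum_a|w_a|=1$. The same holds for $S'$.

The exponents of all the phases $f_a$ have the same terms of degree $d$, namely those of the exponent of $f$ that avoid $J$. So Lemma \ref{lem:twocube} applies to each product $f_a(sy_{J^c})\overline{f_{a'}(sy_{J^c})}$. For fixed $y_J$, it follows that $\Psi$ is a linear combination of functions $h(s'y_{J^c})$, where each $h$ is a phase of degree $d-1$ and $s'\le2s\le2^{-d}$. The absolute values of the coefficients sum to at most one.

Since $|J|\le2k\le t$, the vectors $Y_J$ and $W_J$ have the same law. Given $Y_J$, the vector $Y_{J^c}$ is $(t-2k)$-wise uniform. Also $\E h(s'W_{J^c})=h(0)$. Hence $|\E\Psi(Y)-\E\Psi(W)|\le e_{d-1}(t-2k)$. Summing over $S,S'$ and using \eqref{eq:unif},
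\[
\E|\psi_s(Y)|^2\le4^k+n^{2k}e_{d-1}(t-2k).
\]
Together with \eqref{eq:taylor}, this proves \eqref{eq:rec}.

\emph{Solving the recursion.} We show by induction on $d\le L$ that $e_d(t)\le2^{1-dk}$ for all $k\ge1$ and $t\ge a_dk$. By \eqref{eq:rec}, it suffices to check that $e_{d-1}(t-2k)\le n^{-2k}$. This is clear for $d=1$, where $a_1=2$. For $d\ge2$, put
\[
k'=\Big\lceil\frac{2Lk+1}{d-1}\Big\rceil\le\frac{3Lk}{d-1}.
\]
Since $a_d=6La_{d-1}/(d-1)\ge4$, we have $t-2k\ge a_dk/2\ge a_{d-1}k'$. The induction hypothesis gives
\[
e_{d-1}(t-2k)\le2^{1-(d-1)k'}\le2^{-2Lk}\le n^{-2k},
\]
as required.\qed

\subsection{Proof of Theorem \ref{thm:cube}}\label{pf:cube}
We use the polarizing walk of \cite{CHHL} and include its short analysis. Put
\[
\rho=2^{-d-1},\qquad M=\lceil8\rho^{-2}\ln(2n/\eps)\rceil,\qquad k=\Big\lceil\frac{\log(4AM/\eps)}{d}\Big\rceil,\qquad t=\lceil a_dk\rceil.
\]
Let $Y_1,\dots,Y_M$ be independent $t$-wise uniform vectors. With all operations taken coordinatewise and $\sgn0=1$, define points of $[-1,1]^n$ by
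\[
X_0=0,\qquad X_j=X_{j-1}+\rho\,(1-|X_{j-1}|)\,Y_j.
\]
The generator outputs $X=\sgn X_M$.

\emph{The error.} Let $f\in\mathcal F(d,A)$ and $x\in[-1,1]^n$. The function $z\mapsto f(x+(1-|x|)z)$ is an average of restrictions of $f$: independently for each $h$, coordinate $h$ is fixed to $\sgn x_h$ with probability $|x_h|$. Restrictions stay in $\mathcal F(d,A)$. By Theorem \ref{thm:noise}, applied conditionally on $X_{j-1}$, each step changes the expectation of $f$ by at most $A2^{1-dk}\le\eps/(2M)$. Hence $|\E f(X_M)-f(0)|\le\eps/2$.

Let $\delta_j$ be a fixed coordinate of $1-|X_j|$. Then $\delta_j\le\delta_{j-1}(1\pm\rho)$, where the sign is fair given the past. Since $\frac12(\sqrt{1+\rho}+\sqrt{1-\rho})\le1-\rho^2/8$,
\[
\E\delta_M\le\E\sqrt{\delta_M}\le e^{-M\rho^2/8}\le\frac{\eps}{2n}.
\]
The first partial derivatives of $f$ are bounded by $1$ on $[-1,1]^n$, because $|f|\le1$ on the cube. Thus $\E|f(X)-f(X_M)|\le\eps/2$, and $X$ fools $f$ with error $\eps$.

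\emph{The seed.} Each $Y_j$ costs $tL$ bits: take one bit from each of $n$ values of a random polynomial of degree less than $t$ over $\mathbb F_{2^L}$. Since $d\le\log n$, we have $k\le C\log(An/\eps)/d$. The seed length $MtL$ is therefore bounded by \eqref{eq:seed}. The walk uses dyadic numbers with $O(Md)$ bits, so it is explicit.

\emph{The special cases.} A PTF of degree $d$ is a linear threshold function of $N\le(n+1)^d$ monomials with values $\pm1$. Every linear threshold function on $\cube^N$ can be represented with integer weights and threshold of size $2^{O(N\log N)}$ \cite{MTT}. We may therefore assume that $p$ has integer coefficients and that $|p|\le B$ on the cube, where $B$ is an integer with $\log B\le n^{Cd}$.

Put $q=2B+1$. Then $\mathbf 1\{p\le0\}$ and its complement are indicators of intervals of $\mathbb Z/q\mathbb Z$, evaluated at $p$. The Fourier coefficient of an interval at a frequency $1\le|j|\le B$ has modulus at most $1/(q|\sin(\pi j/q)|)\le1/(2|j|)$. Each $e^{2\pi ijp/q}$ is a phase of degree $d$. Both indicators thus belong to $\mathcal F(d,A_0)$, with $A_0=2+\ln q\le n^{Cd}$.

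A Boolean function of $r$ PTFs is a sum of at most $2^r$ products of $r$ such indicators. Products of phases of degree $d$ are phases of degree $d$, so this function belongs to $\mathcal F(d,(2A_0)^r)$. Substituting in \eqref{eq:seed}, and absorbing a factor $O(d)$ into $C^d$, proves (1) and (2). For (3), any Boolean function on $\mathbb Z/q\mathbb Z$ has $q$ Fourier coefficients, each of modulus at most one, so one may take $A=q$.\qed

\end{document}
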